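# Sharp noisy rates and adaptive sampling in the duality framework for kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Long and Wu identified the $I$-complexity of a function class with a dual approximation error and used it to bound estimation errors. For noisy $L^\infty$ learning of a reproducing kernel Hilbert space (RKHS) with bounded eigenfunctions and eigenvalues $j^{-1-\beta}$, they left a gap between the exponents $\beta/(2\beta+2)$ and $\beta/(2\beta+4)$. We settle this question and extend their noisy theory to adaptive sampling.

- **The $L^\infty$ learning of RKHS.** For every continuous kernel on a compact space, we give spectral upper and lower bounds with absolute constants, and show that both are attained. In the power-law case, the worst-case rate is exactly $n^{-\beta/(2\beta+4)}$, and every exponent in the gap occurs. Kernel ridge regression is optimal in the worst case, but polynomially suboptimal for some kernels.
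- **Adaptive sampling.** The $I$-complexity lower bound holds for adaptive inputs. For $\mathcal F_{p,\pi}$ with $1<p\le2$ and any norm, $O(n^{3/2})$ i.i.d. inputs match $n$ adaptive ones. For Barron spaces, $O(n^2)$ suffice. Both exponents are optimal.

## 1 Introduction

We study the recovery of a function $f$ in the unit ball of a Banach space $\mathcal F$ from observations
$$y_i=f(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,n.$$
Examples of $\mathcal F$ are an RKHS, the space $\mathcal F_{p,\pi}$ of a random feature model, and the Barron space of a two-layer network.

Chen, Long and Wu [1] proved that the $I$-complexity of $\mathcal F$ equals an approximation error in the dual space. It determines the noiseless minimax error for fixed inputs. With noise, it gives a lower bound for independently drawn inputs. The duality itself is an identity, so the room for improvement lies in its consequences for estimation.

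Their main noisy application is $L^\infty$ learning of an RKHS with bounded eigenfunctions and eigenvalues $\mu_j\asymp j^{-1-\beta}$. They obtain the lower bound $n^{-\beta/(2\beta+2)}$. The upper bound, due to Fischer and Steinwart [2] for kernel ridge regression (KRR), is $n^{-(\beta-\tau)/(2\beta+4)}$ for every $\tau>0$. Section 7 of [1] lists three possible explanations: the lower bound is loose, the upper bound is loose, or KRR is suboptimal. It then shows that the exponent of the lower bound is correct for periodic Sobolev kernels. We show that each of the three explanations holds for some kernel.

### 1.1 Our contributions

Section 3 extends the abstract noisy lower bound of [1] to adaptive inputs. It then uses the duality to convert any adaptive procedure into one with i.i.d. inputs, at an optimal polynomial cost (Theorem 1 and Proposition 3).

Section 4 contains our main result. Let $\Lambda(m)$ be the sum of the kernel's eigenvalues beyond the $m$-th, maximized over input distributions. For every continuous kernel on a compact space, the minimax $L^\infty$ error over non-adaptive designs satisfies
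$$\sup_{m\ge1}\min\Big\{\sqrt{\Lambda(m)},\ \sigma\sqrt{\tfrac{m\log 2m}{n}}\Big\}\ \lesssim\ R_n^{\rm na}\ \lesssim\ \min_{0\le m\le n/4}\Big\{\sqrt{\Lambda(m)}+\frac{\sigma m}{\sqrt n}\Big\}.\tag{1}$$
The constants are absolute, and nothing is assumed about the eigenfunctions (Theorems 4 and 6). For fixed $\sigma>0$ and large $n$, both sides are attained. For every summable spectrum, some kernel attains the right side (Theorem 5). Every Hölder kernel with at most polynomial spectral decay attains the left side (Corollary 7).

Under the assumption and the random design of [1], we obtain the following rates (Theorems 9–11).

| Kernel | Minimax $L^\infty$ rate | Remark |
|---|---|---|
| worst case | $n^{-\beta/(2\beta+4)}$ | attained by KRR; adaptivity does not help |
| best case | $(\log n/n)^{\beta/(2\beta+2)}$ | attained by KRR for Hölder kernels |
| an example for each $0<\gamma\le1$ | $n^{-\beta/(2\beta+2+2\gamma)}$ | adaptivity can improve the exponent |
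| a further example | $(\log n/n)^{\beta/(2\beta+2)}$ | KRR loses a power of $n$ |

### 1.2 Related work

**Noisy $L^\infty$ learning.** The logarithm in the Sobolev rate is classical [3]. Sup-norm upper bounds for KRR under regularity or covering conditions appear in [4, 5, 6], and our bias–variance estimate is of the same standard kind. The loss $\tau$ in [2] can also be removed with the interpolation inequality of Mendelson and Neeman [7]. The new part of the table is therefore mainly its lower bounds. The hypercube argument in Theorem 5 is familiar from linear bandits [8, Chapter 24].

**Choice of inputs.** Determinant maximization goes back to Kiefer and Wolfowitz [9]. Our exchange argument is a regularized form of those for maximal-volume approximation [10] and D-optimal design [11]. Without noise, greedy selection is known to preserve polynomial decay of widths [12]. Uniform recovery under conditions on the Christoffel function is treated in [13].

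**Adaptivity.** For noiseless deterministic algorithms on symmetric convex classes, adaptivity gains at most a factor of two [14]. Heinrich [15] found polynomial gains for randomized algorithms, and our Barron example adapts his mixed-norm construction. Screening blocks by estimating their norms is used for best-arm identification in [16].

Chen et al. [17] determine the sample complexity of convex interactive problems up to a square, using an interactive algorithm. Our upper bound has a similar product form, but is achieved with i.i.d. inputs. Its ingredients are linear estimation of functionals [18], minimum-distance selection [19], and the $p$-norm online algorithm [20].

### 1.3 Organization

Section 2 fixes notation. Section 3 treats general spaces and Section 4 treats kernels. The longer proofs are in the appendices.

## 2 Preliminaries

**Notations.** Let $\mathcal F\hookrightarrow\mathcal M$ be Banach spaces of measurable functions on $\mathcal X$, and let $\mathcal F(1)$ be the unit ball. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|_n$ for the empirical $L^2$ norm.

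A *procedure* chooses the inputs and returns an estimate $\hat f$. Its *error* is $\sup_{f\in\mathcal F(1)}\mathbb E\|\hat f-f\|_{\mathcal M}$. We use three minimax errors,
$$R_n^{\rm ad}\le R_n^{\rm na}\le R_n(\rho).$$
In $R_n^{\rm ad}$, each input may depend on earlier data and on external randomness. In $R_n^{\rm na}$, the inputs have any joint law but are chosen before labels are seen. In $R_n(\rho)$, they are i.i.d. from $\rho$. We do not require $\hat f\in\mathcal F(1)$; doing so changes these quantities by at most a factor of two.

The space $\mathcal F_{p,\pi}$ consists of the functions $\int a(v)\phi(\cdot,v)\,d\pi(v)$, normed by the least value of $\|a\|_{L^p(\pi)}$. The Barron space uses signed measures and their total variation instead. We write $1/p+1/p'=1$.

**$I$-complexity.** Put
$$\mathbb I_\nu(\epsilon)=\sup\{\|f\|_{\mathcal M}:f\in\mathcal F(1),\ \|f\|_\nu\le\epsilon\}.$$
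We use the duality of [1, Section 3] in the following form. If $\mathcal F$ maps continuously into a Banach space $\mathcal Q$, then for $g\in\mathcal F^*$ and $\epsilon>0$,
$$\sup_{f\in\mathcal F(1),\ \|f\|_{\mathcal Q}\le\epsilon}g(f)=\inf_{h\in\mathcal Q^*}\big[\|g-h\|_{\mathcal F^*}+\epsilon\|h\|_{\mathcal Q^*}\big].\tag{2}$$

**Testing bounds.** Fix $\sigma>0$ and a procedure with error at most $r$. Let $P_f$ be the law of the data under the target $f$, and let $\nu_f=\frac1n\sum_i\mathbb E_f\delta_{x_i}$. The chain rule gives
$$\mathrm{KL}(P_f\|P_g)=\frac{n}{2\sigma^2}\|f-g\|_{\nu_f}^2.\tag{3}$$
For a non-adaptive procedure, $\nu_f$ does not depend on $f$. We use three standard bounds [21, Chapter 2], in which all functions lie in $\mathcal F(1)$.

- *Le Cam.* If $\mathrm{KL}(P_f\|P_g)\le\frac12$, then $r\ge\frac14\|f-g\|_{\mathcal M}$.
- *Assouad.* Suppose $\|f_\omega-f_{\omega'}\|_{\mathcal M}\ge2\sum_ja_j\mathbf 1\{\omega_j\ne\omega'_j\}$ for all $\omega,\omega'\in\{\pm1\}^d$, with $a_j\ge0$. If neighbouring vertices have divergence at most $\frac12$, then $r\ge\frac14\sum_ja_j$.
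- *Fano.* If $f_1,\dots,f_K$ are at mutual distance at least $\Delta$, then for any law $P^*$,
$$(1-2r/\Delta)\log K\le\max_j\mathrm{KL}(P_{f_j}\|P^*)+\log2.$$

**Kernel and RKHS.** Every kernel $k$ below is continuous on a compact metric space $\mathcal X$. Let $\mathcal H$ be its RKHS, $k_x=k(x,\cdot)$, and $\Sigma_\nu=\int k_x\otimes k_x\,d\nu$. The eigenvalues $\mu_1^\nu\ge\mu_2^\nu\ge\cdots$ of $\Sigma_\nu$ are those of $k$ with respect to $\nu$. Define
$$\Lambda_\nu(m)=\sum_{j>m}\mu_j^\nu=\min_{\dim V\le m}\int\operatorname{dist}_{\mathcal H}(k_x,V)^2\,d\nu,\qquad \Lambda(m)=\sup_\nu\Lambda_\nu(m).$$
Suppose $\rho$ has full support and its orthonormal eigenfunctions satisfy $\|e_j\|_\infty\le M$. Taking $V=\operatorname{span}(e_1,\dots,e_m)$ gives
$$\Lambda_\rho(m)\le\Lambda(m)\le M^2\Lambda_\rho(m).\tag{4}$$
The KRR estimator $\hat f_\lambda$ minimizes $\frac1n\sum_i(g(x_i)-y_i)^2+\lambda\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$.

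## 3 Estimation errors and $I$-complexity under adaptive sampling

In this section $\sigma>0$, and $|f|\le1$ for all $f\in\mathcal F(1)$. We call $\mathcal F$ *$p$-regular* in either of two cases:

- $\mathcal F=\mathcal F_{p,\pi}$ with $1<p\le2$ and $\sup_x\|\phi(x,\cdot)\|_{L^{p'}(\pi)}\le1$;
- $p=2$ and $\mathcal F$ is an RKHS with $k(x,x)\le1$.

Constants $C_\sigma$ depend only on $\sigma$.

**Theorem 1.** *Suppose an adaptive procedure with $n$ samples has error at most $r$, where $r>0$. Let $\nu=\nu_0$ be its average input distribution under the zero target. Then:*

1. *$\mathbb I_\nu(\sigma/\sqrt n)\le4r$.*
2. *$R_N(\nu)\le84r$ whenever $N\ge C_\sigma n^2$.*
3. *If $\mathcal F$ is $p$-regular, then $R_N(\nu)\le84r$ whenever $N\ge C_\sigma\sqrt{p'}\,n^{3/2}$.*

The proof needs a bound on the information that adaptive samples can collect. It is proved in Appendix A.1.

**Lemma 2.** *There is a law $P^*$ with $\mathrm{KL}(P_f\|P^*)\le\Gamma$ for all $f\in\mathcal F(1)$. Here $\Gamma=n/(2\sigma^2)$ in general, and $\Gamma=C_\sigma\sqrt{p'n}$ in the $p$-regular case.*

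*Proof of Theorem 1.* If $\|f\|_\nu\le\sigma/\sqrt n$, then $\mathrm{KL}(P_0\|P_f)\le\frac12$ by (3). Le Cam's bound gives part 1.

By Fano's bound and Lemma 2, every $8r$-separated subset of $\mathcal F(1)$ has size $K$ with $\log K\le\frac43(\Gamma+\log2)$. Take a maximal such set $f_1,\dots,f_K$. It is an $8r$-net, so we may assume $K\ge2$.

For each pair $i\ne j$, choose $g\in\mathcal M^*$ of norm one with $g(f_i-f_j)=\|f_i-f_j\|_{\mathcal M}$. Let $\mathcal G$ be the set of these functionals, so $|\mathcal G|\le K^2$. By part 1 and (2), each $g\in\mathcal G$ has some $h_g\in L^2(\nu)$ with
$$\sup_{f\in\mathcal F(1)}|g(f)-\langle h_g,f\rangle_\nu|\le5r,\qquad\|h_g\|_\nu\le5r\sqrt n/\sigma.$$

Let $S$ be the least odd integer with $S\ge2+2\log_2K$. Draw $S$ groups of $\lceil n(1+\sigma^{-2})\rceil$ i.i.d. inputs from $\nu$. The variable $y\,h_g(x)$ has mean $\langle h_g,f\rangle_\nu$ and variance at most $(1+\sigma^2)\|h_g\|_\nu^2$. Its average over one group therefore has standard deviation at most $5r$.

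Let $\hat g$ be the median of the $S$ group averages. By Chebyshev's inequality, for $t\ge1$,
$$\mathbb P\big(|\hat g-\langle h_g,f\rangle_\nu|>10rt\big)\le2^S(4t^2)^{-S/2}=t^{-S}.$$
Thus $Z=\max_{g\in\mathcal G}|\hat g-g(f)|$ satisfies
$$\mathbb EZ\le5r+10r\Big(2+K^2\int_2^\infty t^{-S}dt\Big)\le30r.$$

Return the net point $f_i$ that minimizes $\max_{g\in\mathcal G}|g(f_i)-\hat g|$. Some net point $f_j$ is within $8r$ of $f$, so this minimum is at most $8r+Z$. The functional attached to the pair $(i,j)$ then gives $\|f_i-f_j\|_{\mathcal M}\le2(8r+Z)$. The error is at most $24r+2\mathbb EZ\le84r$, and at most $C_\sigma n(1+\Gamma)$ samples were used. ∎

**Proposition 3.** *The exponents $2$ and $3/2$ in Theorem 1 cannot be lowered, even if $84$ is replaced by another constant. The first is needed for Barron spaces. The second is needed for an RKHS with $\mathcal M=L^\infty$.*

The proof is in Appendix A.2.

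## 4 The $L^\infty$ learning of RKHS

From now on $\mathcal F=\mathcal H$, and errors are measured in the uniform norm.

### 4.1 Lower bounds

**Theorem 4 (Every kernel).** *There is an absolute constant $c>0$ such that for all $m,n\ge1$,*
$$R_n^{\rm ad}\ge c\min\Big\{\sqrt{\Lambda(m)},\ \sigma\sqrt{\tfrac mn}\Big\},\qquad R_n^{\rm na}\ge c\min\Big\{\sqrt{\Lambda(m)},\ \sigma\sqrt{\tfrac{m\log2m}{n}}\Big\}.$$

The proof is in Appendix B.1. In [1], a noisy bound that does not depend on the design is obtained only for periodic Sobolev kernels, and it has no logarithm. For some kernels, a polynomially larger bound holds.

**Theorem 5 (Every spectrum).** *Let $\mu_1\ge\mu_2\ge\dots>0$ be summable, and let $k(x,x')=\sum_j\mu_jx_jx'_j$ on $\{\pm1\}^{\mathbb N}$. Then $\Lambda(m)=\sum_{j>m}\mu_j$, and for $\sigma>0$,*
$$R_n^{\rm ad}\ge\frac1{16}\min_{m\ge0}\Big\{\sqrt{\Lambda(m)}+\frac{\sigma m}{\sqrt n}\Big\}.$$

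*Proof.* Under the uniform measure, the eigenfunctions are the coordinates. So (4) with $M=1$ gives the formula for $\Lambda$. The function $\sum_ja_jx_j$ has uniform norm $\sum_j|a_j|$ and squared RKHS norm $\sum_ja_j^2/\mu_j$.

Put $\epsilon=\sigma/(2\sqrt n)$. Take a finitely supported sequence with $0\le a_j\le\epsilon$ and $\sum_ja_j^2/\mu_j\le1$, and let $f_\omega=\sum_j\omega_ja_jx_j$. Neighbouring functions differ by at most $2\epsilon$ at every point. By (3), their divergence is at most $\frac12$ for every adaptive procedure. Assouad's bound gives $R_n^{\rm ad}\ge\frac14\sum_ja_j$.

Now apply (2) with $\mathcal Q=c_0$ on the coefficients. It shows that the supremum of $\sum_ja_j$ over these sequences equals
$$\inf_{h\in\ell^1}\Big[\Big(\sum_j\mu_j(1-h_j)^2\Big)^{1/2}+\epsilon\|h\|_1\Big].$$
If exactly $m$ entries of $h$ exceed $\frac12$, the bracket is at least $\frac12(\sqrt{\Lambda(m)}+\epsilon m)$. ∎

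**Remark.** The same phenomenon occurs on the circle, for the periodic kernel $2\sum_j\mu_j\cos(2\pi3^j(x-x'))$. Integration against a Riesz product gives $\|\sum_ja_j\cos(2\pi3^j\cdot)\|_\infty\ge\frac12\sum_j|a_j|$. The proof above then applies with a smaller constant.

### 4.2 Upper bounds

**Theorem 6 (Every kernel).** *Let $\sigma\ge0$ and $1\le m\le n/4$. Let $\tau>0$ satisfy $\tau\ge4\Lambda(m)$. There are fixed inputs for which KRR with $\lambda=\tau/(8m)$ has error at most $\sqrt\tau+8\sigma m/\sqrt n$.*

The proof is in Appendix B.2. The zero estimator has error $\sqrt{\Lambda(0)}$, so Theorems 4 and 6 prove (1).

When $n\ge16\Lambda(0)/\sigma^2$, the minimizer in Theorem 5 is at most $n/4$, and Theorems 5 and 6 match up to an absolute constant. When $\sigma=0$, Theorem 6 shows that the optimal error with $4m$ fixed inputs is at most $2\sqrt{\Lambda(m)}$. Hence the noiseless lower bound $\sqrt{\Lambda(n)}$ of [1] is sharp for every kernel, up to constant factors in the error and the sample size.

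In the remaining results, $\sigma>0$ is fixed and $n\to\infty$. Constants may depend on $\sigma$, the kernel and the input distribution. A *Hölder kernel* is a Hölder continuous kernel on a compact subset of $\mathbb R^d$.

**Corollary 7.** *Let $k$ be a Hölder kernel with $\Lambda(m)\gtrsim m^{-A}$ for some $A>0$. Let $m_n$ be the largest $m$ with $\Lambda(m)\ge\sigma^2m\log n/n$. Then*
$$R_n^{\rm na}\asymp\sqrt{m_n\log n/n},$$
*and KRR with suitable fixed inputs attains this rate.*

We now turn to the random design setting of [1].

**Assumption 8.** The distribution $\rho$ has full support, $\mu_j^\rho\asymp j^{-1-\beta}$ for some $\beta>0$, and $\sup_j\|e_j\|_\infty\le M$.

**Theorem 9.** *Under Assumption 8,*
$$(\log n/n)^{\frac\beta{2\beta+2}}\lesssim R_n^{\rm na}\le R_n(\rho)\lesssim n^{-\frac\beta{2\beta+4}}.$$
*With i.i.d. inputs from $\rho$, KRR achieves the right side for every such kernel, and the left side for Hölder kernels. The kernel of Theorem 5 with $\mu_j=j^{-1-\beta}$ satisfies Assumption 8 and has*
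$$R_n^{\rm ad}\asymp R_n(\rho)\asymp n^{-\frac\beta{2\beta+4}}.$$

Both results are proved in Appendix B.3. Thus no estimator and no sampling strategy can improve the exponent of [2] under Assumption 8 alone. Theorem 9 also shows that the uniform grid and the smoother kernel used in [1] for periodic Sobolev kernels are unnecessary.

### 4.3 A refined analysis

The next two theorems describe what happens between the extremes. They are proved in Appendices B.4 and B.5.

**Theorem 10.** *For every $\beta>0$ and $\gamma\in(0,1]$, some kernel satisfies Assumption 8 with $M=1$ and has*
$$R_n^{\rm na}\asymp R_n(\rho)\asymp n^{-\frac{\beta}{2(\beta+1+\gamma)}}.$$
*If $\gamma=\frac12$ and $\beta\le1$, the same kernel has $R_n^{\rm ad}=n^{-\beta/(2\beta+2)}$ up to logarithmic factors.*

Call an estimator *kernel-linear* if $\hat f=\sum_iy_ig_i$, where the $g_i$ depend only on the inputs and lie in the uniform closure of $\mathcal H$. This covers KRR, other spectral filters, and KRR with the modified kernels of [1]. The tuning may depend on the inputs but not on the labels.

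**Theorem 11.** *For every $\beta>0$, some kernel satisfies Assumption 8 and has $R_n(\rho)\asymp(\log n/n)^{\beta/(2\beta+2)}$, while every kernel-linear estimator, with any non-adaptive design, has error*
$$\gtrsim n^{-\frac{\beta}{2\beta+2+2/(\beta+1)}}.$$

For $\beta=1$, the minimax exponent of this kernel is $1/4$, while KRR achieves at most $1/5$.

## 5 Conclusion

Without noise, the spectral tail $\Lambda$ determines the optimal $L^\infty$ error for every continuous kernel, up to constant factors in the error and the sample size. With noise, it determines only the range (1). Within that range, the rate depends on the eigenfunctions, on the estimator, and on whether sampling is adaptive.

Two questions remain. Theorem 11 does not cover label-dependent tuning such as cross-validation. We have also not determined the logarithmic factors in the adaptive rate of Theorem 10.

## Appendix A. Proofs in Section 3

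### A.1 Proof of Lemma 2

Let $\hat y_t$ be any prediction computed from $x_t$ and the earlier data. Let $P^*$ be the law obtained by running the same input rule with labels $y_t\sim\mathcal N(\hat y_t,\sigma^2)$. With $\Delta_t=f(x_t)-\hat y_t$, the chain rule gives
$$\mathrm{KL}(P_f\|P^*)=\frac1{2\sigma^2}\sum_{t\le n}\mathbb E_f\Delta_t^2.$$
The choice $\hat y_t=0$ proves the general bound. It also proves the $p$-regular bound when $p'>n$.

Now let $p'\le n$, and put $\Psi(u)=\frac12\|u\|_{p'}^2$ on $L^{p'}(\pi)$. We use the standard smoothness inequality, valid for $p'\ge2$:
$$\Psi(u+h)\le\Psi(u)+\langle\nabla\Psi(u),h\rangle+\tfrac{p'-1}2\|h\|_{p'}^2.$$
Set $\phi_t=\phi(x_t,\cdot)$, $u_1=0$ and $s=(p'+\sigma\sqrt{p'n})^{-1}$. Define
$$\hat y_t=\langle\nabla\Psi(u_t),\phi_t\rangle,\qquad u_{t+1}=u_t+s(y_t-\hat y_t)\phi_t.$$
Write $f(x)=\langle a,\phi(x,\cdot)\rangle$ with $\|a\|_p\le1$. The potential $V_t=\Psi(u_t)-\langle a,u_t\rangle$ satisfies $V_1=0$ and $V_t\ge-\frac12$. Since $y_t-\hat y_t=\Delta_t+\xi_t$ and $p's\le1$,
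$$\mathbb E(V_{t+1}-V_t)\le-s\,\mathbb E\Delta_t^2+\tfrac{p's^2}2(\mathbb E\Delta_t^2+\sigma^2)\le-\tfrac s2\mathbb E\Delta_t^2+\tfrac{p's^2\sigma^2}2.$$
Summing over $t$ gives
$$\sum_t\mathbb E\Delta_t^2\le s^{-1}+p's\sigma^2n\le p'+2\sigma\sqrt{p'n}\le(1+2\sigma)\sqrt{p'n}.$$
For an RKHS, use $\Psi=\frac12\|\cdot\|_{\mathcal H}^2$, $\phi_t=k_{x_t}$ and $a=f$. ∎

### A.2 Proof of Proposition 3

**The exponent $3/2$.** Take the kernel of Theorem 10 with $\gamma=\frac12$ and $\beta\le1$, rescaled so that $k(x,x)\le1$. If $N\lesssim n^c$ with $c<(2\beta+3)/(2\beta+2)$, then $R_N^{\rm na}/R_n^{\rm ad}\to\infty$. This threshold tends to $3/2$ as $\beta\downarrow0$.

**The exponent $2$.** On $\mathcal X=\{1,\dots,B\}^2$, put
$$\|f\|_{\mathcal F}=\sum_u\max_i|f(u,i)|,\qquad\|f\|_{\mathcal M}=\max_u\frac1B\sum_i|f(u,i)|.$$
This is the Barron space of the features $\phi((u,i),(u',z))=\mathbf 1\{u=u'\}z_i$, where $z\in\{\pm1\}^B$.

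Consider a non-adaptive design with at most $B^2$ samples. Some row has mass at most $1/B$, so at least $B/2$ of its entries have mass at most $2/B^2$. Put the values $\pm a$ on these entries and zero elsewhere, where $a=\min\{1,\sigma/3\}$. Neighbouring functions have divergence at most $4a^2/\sigma^2\le\frac12$. By Assouad's bound, the error is at least $a/8$.

For the adaptive procedure, let $\epsilon=1/\log B$ and $T=\lceil C_\sigma\epsilon^{-2}\log B\rceil$.

1. In every row, choose $T$ uniform random entries and measure each $T$ times. By Hoeffding's inequality and Gaussian tails, this estimates all row averages of $|f|$ within $\epsilon$, with probability at least $1-\epsilon$.
2. On that event, at most $1/\epsilon$ rows have estimate at least $2\epsilon$. If more do, return zero. Otherwise, measure every entry of these rows $T$ times.
3. Return the resulting averages, clipped to $[-1,1]$, on these rows. Return zero on the others.

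The error is $O(\epsilon)$, which tends to zero. The number of samples is at most $BT^2+BT/\epsilon=B^{1+o(1)}$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 4

**Lemma 12.** *Fix a distribution $\nu$, $\lambda>0$ and $m\ge1$. Put $J=\lfloor m/3\rfloor$ and $\Delta^2=\frac16\min\{\lambda m,\Lambda(m)\}$. There are $f_0,\dots,f_J\in\mathcal H(1)$ with*
$$\|f_j\|_\nu^2\le\lambda,\qquad\|f_j\|_\infty\ge\Delta,\qquad\|f_i-f_j\|_\infty\ge\Delta\quad(i\ne j).$$

*Proof.* We may assume $\Delta>0$. Let $Q=(I+\Sigma_\nu/\lambda)^{-1}$ and $\psi(x)=Q^{1/2}k_x$. Fix a subspace $V$ of dimension at most $J$, and let $t=\max_x\operatorname{dist}(\psi(x),V)^2$. Integrating against any distribution $\nu'$ shows that $t$ is at least the sum of the eigenvalues of $Q^{1/2}\Sigma_{\nu'}Q^{1/2}$ beyond the $J$-th. We claim that $t\ge\Delta^2$.

Suppose first that more than $2J$ eigenvalues of $\Sigma_\nu$ are at least $\lambda$. Take $\nu'=\nu$. The eigenvalues in question are $\lambda\mu_j^\nu/(\lambda+\mu_j^\nu)$, so $t\ge(J+1)\lambda/2\ge\lambda m/6$.

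Otherwise $Q\succeq\frac12(I-P)$ for a projection $P$ of rank at most $2J$. The operator $Q^{1/2}\Sigma_{\nu'}Q^{1/2}$ has the same nonzero eigenvalues as
$$\Sigma_{\nu'}^{1/2}Q\Sigma_{\nu'}^{1/2}\succeq\tfrac12\big(\Sigma_{\nu'}-\Sigma_{\nu'}^{1/2}P\Sigma_{\nu'}^{1/2}\big).$$
By Weyl's inequality, its $j$-th eigenvalue is at least $\frac12\mu_{j+2J}^{\nu'}$. Taking the supremum over $\nu'$ gives $t\ge\frac12\Lambda(3J)\ge\Delta^2$.

We can therefore choose $z_0,\dots,z_J$ in turn so that each $\psi(z_j)$ is at distance at least $\Delta$ from the span of the earlier ones. Let $u_j$ be their Gram–Schmidt orthonormalization, and put $f_j=Q^{1/2}u_j$. Then $f_j(z_j)\ge\Delta$, and $f_j(z_i)=0$ for $i<j$. Finally,
$$\|f_j\|_{\mathcal H}^2+\|f_j\|_\nu^2/\lambda=\langle f_j,Q^{-1}f_j\rangle=1.\qquad∎$$

For an adaptive procedure, apply the lemma with $\nu=\nu_0$ and $\lambda=\sigma^2/n$. Le Cam's bound for the pair $0,f_0$ proves the first inequality of Theorem 4. This also gives the second inequality when $m\le8$.

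For a non-adaptive procedure and $m\ge9$, put $K=J+1\ge4$ and $\lambda=\sigma^2\log K/(2n)$. By (3), $\mathrm{KL}(P_{f_j}\|P_0)\le\frac14\log K$. Fano's bound gives $r\ge\Delta/8$. Since $\log K\gtrsim\log2m$, the second inequality follows. ∎

### B.2 Proof of Theorem 6

We first bound the KRR error for fixed inputs. Put
$$\hat\Sigma=\frac1n\sum_ik_{x_i}\otimes k_{x_i},\qquad A=\hat\Sigma+\lambda I,\qquad D=\max_x\|A^{-1/2}k_x\|_{\mathcal H}^2.$$
Equivalently, $D$ is the least constant such that
$$\|g\|_\infty^2\le D\big(\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2\big)\qquad\text{for all }g\in\mathcal H.\tag{5}$$
For $\mathcal Y\subset\mathcal X$, let $N(\mathcal Y,\eta)$ be its covering number in the pseudometric $\|k_x-k_{x'}\|_{\mathcal H}$, and put $H_{\mathcal Y}(\eta)=\log(2N(\mathcal Y,\eta))$. Let $q_\eta$ map each point to a nearest point of a minimal $\eta$-net of $\mathcal X$.

**Lemma 13.** *For $f\in\mathcal H(1)$, with expectations taken over the noise,*
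$$\mathbb E\|\hat f_\lambda-f\|_\infty\le\sqrt{\lambda D}+\sigma D/\sqrt n,\tag{6}$$
$$\mathbb E\sup_{\mathcal Y}|\hat f_\lambda-f|\le\sqrt{\lambda D}+\sigma\sqrt{D/n}\,\Big(1+\sqrt{2H_{\mathcal Y}(\sqrt\lambda)}\Big),\tag{7}$$
$$\mathbb E\|\hat f_\lambda\circ q_\eta-f\|_\infty\le\eta+\sqrt{\lambda D}+\sigma\sqrt{2DH_{\mathcal X}(\eta)/n}.\tag{8}$$

*Proof.* We have $\hat f_\lambda-f=-\lambda A^{-1}f+G$, where $G=A^{-1/2}w$ and $w=\frac1nA^{-1/2}\sum_i\xi_ik_{x_i}$. The first term has uniform norm at most $\lambda\sqrt D\,\|A^{-1/2}f\|_{\mathcal H}\le\sqrt{\lambda D}$.

The vector $w$ is Gaussian with covariance $\frac{\sigma^2}nA^{-1}\hat\Sigma$. This covariance has operator norm at most $\sigma^2/n$ and trace at most $\sigma^2D/n$. Since $\|G\|_\infty\le\sqrt D\,\|w\|_{\mathcal H}$, we obtain (6).

Each $G(x)$ is a centered Gaussian of variance at most $\sigma^2D/n$. The Gaussian maximal inequality on the net, together with $\|f\circ q_\eta-f\|_\infty\le\eta$, gives (8). For (7), use a $\sqrt\lambda$-net of $\mathcal Y$ and the bound
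$$|G(x)-G(x')|\le\|k_x-k_{x'}\|_{\mathcal H}\,\|w\|_{\mathcal H}/\sqrt\lambda.\qquad∎$$

To prove Theorem 6, let $s=4m$. Choose $z_1,\dots,z_s\in\mathcal X$, with repetitions allowed, to maximize
$$\det\Big(I+\tau^{-1}\sum_{i=1}^sk_{z_i}\otimes k_{z_i}\Big).$$
Fix any further point $z_0$. Put $T=\tau I+\sum_{i=0}^sk_{z_i}\otimes k_{z_i}$ and $\ell_i=\langle k_{z_i},T^{-1}k_{z_i}\rangle$.

Deleting $z_i$ multiplies $\det(T/\tau)$ by $1-\ell_i$. By maximality, $\ell_0\le\ell_i$ for every $i$. If $\nu$ is the empirical measure of $z_0,\dots,z_s$, then
$$(s+1)\ell_0\le\sum_{i=0}^s\ell_i=\sum_j\frac{(s+1)\mu_j^\nu}{(s+1)\mu_j^\nu+\tau}\le m+\frac{(s+1)\Lambda(m)}\tau\le\frac{s+1}2.$$
The Sherman–Morrison formula now gives
$$\big\langle k_{z_0},(T-k_{z_0}\otimes k_{z_0})^{-1}k_{z_0}\big\rangle=\frac{\ell_0}{1-\ell_0}\le1.$$
Since $z_0$ was arbitrary, the Cauchy–Schwarz inequality yields
$$\|g\|_\infty^2\le\sum_{i=1}^{4m}g(z_i)^2+\tau\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.$$
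Sample each $z_i$ at least $\lfloor n/(4m)\rfloor\ge n/(8m)$ times. For $\lambda=\tau/(8m)$, (5) then gives $D\le8m$. The theorem follows from (6). ∎

### B.3 Proofs of Corollary 7 and Theorem 9

**Corollary 7.** A Hölder kernel has $H_{\mathcal X}(\eta)\lesssim\log(2/\eta)$ for $\eta\le1$. The bounds $m^{-A}\lesssim\Lambda(m)\le\Lambda(0)$ give $\log m_n\asymp\log n$ and $m_n=o(n)$. Theorem 4 with $m=m_n$ gives the lower bound.

For the upper bound, use the design of Appendix B.2 with $m=m_n+1$ and $\tau=4\sigma^2m\log n/n$. Then $D\le8m$ and $\lambda=\sigma^2\log n/(2n)$, and (7) gives the claim. ∎

**Lemma 14.** *Under Assumption 8, let the inputs be i.i.d. from $\rho$. If $\lambda=m^{-1-\beta}$ with $1\le m\le n^{1/(1+\beta)}$, then $\mathbb ED\lesssim m$.*

*Proof.* Choose $J\lesssim n^{1/\beta}$ with $M^2\Lambda_\rho(J)\le\lambda$. On $V=\operatorname{span}(e_1,\dots,e_J)$, use the norm $\|g\|_*^2=\|g\|_\rho^2+\lambda\|g\|_{\mathcal H}^2$. By Cauchy–Schwarz,
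$$\|g\|_\infty^2\le M^2\sum_j\frac{\mu_j^\rho}{\mu_j^\rho+\lambda}\,\|g\|_*^2\le Cm\|g\|_*^2.$$
The quadratic forms $g(x_i)^2+\lambda\|g\|_{\mathcal H}^2$ are independent and nonnegative. They have mean $\|g\|_*^2$ and are at most $(Cm+1)\|g\|_*^2$.

The matrix Chernoff inequality [22] states that an average of $n$ independent $J\times J$ matrices with $0\preceq X_i\preceq LI$ and $\mathbb EX_i=I$ is at least $I/2$, except with probability $Je^{-n/(8L)}$. Apply it with $L=Cm+1$. Outside the exceptional event,
$$\|g\|_\infty^2\le2Cm\big(\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2\big)\qquad\text{for all }g\in V.$$
For a general $g\in\mathcal H$, the component orthogonal to $V$ has uniform norm at most $\sqrt\lambda\,\|g\|_{\mathcal H}$. Hence $D\lesssim m$ outside the exceptional event.

On that event, $D\le\max_xk(x,x)/\lambda\lesssim n$. Its probability decays faster than any power of $n$, because $n/m\ge n^{\beta/(1+\beta)}$. ∎

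**Theorem 9.** By (4), $\Lambda(m)\asymp m^{-\beta}$. Theorem 4 with $m\asymp(n/\log n)^{1/(1+\beta)}$ gives the lower bound.

By Lemma 14 and Jensen's inequality, (6)–(8) hold in expectation over the inputs, with $D$ replaced by $Cm$. Then (6) is $O(m^{-\beta/2}+m/\sqrt n)$, and $m=n^{1/(2+\beta)}$ gives the general upper bound. For a Hölder kernel, use (7) with $m=(n/\log n)^{1/(1+\beta)}$. The last assertion follows from Theorem 5. ∎

### B.4 Proof of Theorem 10

**Construction.** For $l\ge0$, put
$$d_l=2^{\lfloor\gamma l\rfloor},\qquad b_l=l-\lfloor\gamma l\rfloor,\qquad B_l=2^{b_l},\qquad w_l=2^{-l(1+\beta)}.$$
A point of $\mathcal X$ is a sequence $(u_l,z_l)_{l\ge0}$ with $u_l\in\{\pm1\}^{b_l}$ and $z_l\in\{\pm1\}^{d_l}$. Let $\rho$ be the uniform measure.

At level $l$, take the $B_ld_l=2^l$ eigenfunctions $\chi(u_l)z_{l,i}$, where $\chi$ runs over the Walsh characters. Give each the eigenvalue $w_l$. Assumption 8 then holds with $M=1$. The functions in $\mathcal H$ are
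$$f=\sum_l\langle\theta_l(u_l),z_l\rangle,\qquad\|f\|_{\mathcal H}^2=\sum_l\frac1{w_lB_l}\sum_u\|\theta_l(u)\|_2^2.\tag{9}$$
For $f\in\mathcal H(1)$, the levels above $L$ contribute $O(2^{-L\beta/2})$ in uniform norm.

**Non-adaptive upper bound.** Fixing the coordinates above level $L$ gives a net of radius $O(2^{-L\beta/2})$. The logarithm of its size is $O(\sum_{l\le L}(b_l+d_l))=O(2^{\gamma L})$. With $m=2^L$, (8) and Lemma 14 give
$$R_n(\rho)\lesssim m^{-\beta/2}+\sqrt{m^{1+\gamma}/n}.$$
Take $m\asymp n^{1/(1+\beta+\gamma)}$.

**Non-adaptive lower bound.** Fix a design with average distribution $\nu$, and a level $l$. Some $u^*$ has $\nu(u_l=u^*)\le1/B_l$. For $\omega\in\{\pm1\}^{d_l}$, let
$$f_\omega=a\,\mathbf 1\{u_l=u^*\}\langle\omega,z_l\rangle,\qquad a=\min\Big\{\sqrt{w_lB_l/d_l},\ \tfrac\sigma2\sqrt{B_l/n}\Big\}.$$
These functions lie in $\mathcal H(1)$ by (9). Their uniform distances are $2a$ times the Hamming distances. By (3), neighbours have divergence at most $\frac12$. Assouad's bound gives
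$$R_n^{\rm na}\ge\tfrac14ad_l\gtrsim\min\Big\{2^{-l\beta/2},\ \sqrt{2^{l(1+\gamma)}/n}\Big\}.$$
Take $2^l\asymp n^{1/(1+\beta+\gamma)}$.

**Adaptive rate.** Let $\gamma=\frac12$ and $\beta\le1$. The lower bound follows from Theorem 4.

For the upper bound, fix a small $\epsilon>0$, and let $L$ be minimal with $2^{-L\beta/2}\le\epsilon$. Put
$$\eta_l=\frac{\epsilon}{(L+1)\sqrt{d_l}},\qquad T=\lceil C\log(1/\epsilon)\rceil.$$
Half the difference of two observations at points differing only by $z_l\mapsto-z_l$ is a noisy value of $\langle\theta_l(u),z\rangle$, for any chosen $u$ and $z$. Averaging $\lceil\sigma^2T/\eta^2\rceil$ such values measures it within $\eta$, except with probability $2e^{-T/2}$.

For each $l\le L$ and each $u$, do the following.

1. Draw $T$ uniform sign vectors $z$, and measure each $\langle\theta_l(u),z\rangle$ within $\eta_l/8$. Flag $u$ if some measurement exceeds $\eta_l/4$ in absolute value.
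2. If $u$ is not flagged, put $\hat\theta_l(u)=0$.
3. If $u$ is flagged, measure $\langle\theta_l(u),z\rangle$ within $\eta_l$ for each row $z$ of a Hadamard matrix of order $d_l$. Invert the matrix to obtain $\hat\theta_l(u)$.

For a uniform sign vector $z$, the Paley–Zygmund and Hoeffding inequalities give
$$\mathbb P\big(|\langle\theta,z\rangle|\ge\tfrac12\|\theta\|_2\big)\ge\tfrac3{16},\qquad\mathbb P\big(|\langle\theta,z\rangle|>\sqrt T\|\theta\|_2\big)\le2e^{-T/2}.$$
Only polynomially many events in $1/\epsilon$ are involved. So for $C$ large, the following hold together with probability at least $1-\epsilon$:

- all measurements have the stated accuracy;
- every $u$ with $\|\theta_l(u)\|_2\ge\eta_l$ is flagged;
- every flagged $u$ has $\|\theta_l(u)\|_2\ge\eta_l/(8\sqrt T)$.

On this event, $\|\hat\theta_l(u)-\theta_l(u)\|_2\le\eta_l$ for all $l\le L$ and all $u$. The estimate $\sum_{l\le L}\langle\hat\theta_l(u_l),z_l\rangle$ therefore has uniform error at most
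$$\sum_{l\le L}\sqrt{d_l}\,\eta_l+O(\epsilon)=O(\epsilon).$$

By (9), at most $64Tw_lB_l/\eta_l^2$ values of $u$ are flagged at level $l$. Up to logarithmic factors, the number of samples is thus
$$\sum_{l\le L}\Big(\frac{B_l}{\eta_l^2}+\frac{w_lB_ld_l}{\eta_l^4}\Big)=\tilde O\Big(\sum_{l\le L}\big(2^l\epsilon^{-2}+2^{l(1-\beta)}\epsilon^{-4}\big)\Big)=\tilde O(\epsilon^{-2-2/\beta}).$$
Here we used $d_l^2\le2^l$ and $\beta\le1$.

Return zero if this budget is exceeded, and clip the output at $\pm\max_x\sqrt{k(x,x)}$. The failure event then adds $O(\epsilon)$ to the expected error. Solving for $\epsilon$ gives $R_n^{\rm ad}=\tilde O(n^{-\beta/(2\beta+2)})$. ∎

### B.5 Proof of Theorem 11

**Construction.** Let $\mathcal X$ be the disjoint union of the circle $\mathbb T$ and the cube $\{\pm1\}^{\mathbb N}$. Let $\rho$ give each part mass $\frac12$, uniformly distributed. Put $a=\beta/(2\beta+2)$, and for $j\ge1$ define
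$$e_j(t)=\sqrt{2(2-j^{-2a})}\,\cos(2\pi jt)\quad(t\in\mathbb T),\qquad e_j(z)=j^{-a}z_j\quad(z\in\{\pm1\}^{\mathbb N}).$$
These functions are orthonormal in $L^2(\rho)$ and bounded by $2$. Hence $k(x,x')=\sum_jj^{-1-\beta}e_j(x)e_j(x')$ satisfies Assumption 8.

**The minimax rate.** Theorem 9 gives the lower bound. We estimate $f$ separately on the two parts.

On $\mathbb T$ the kernel is Hölder continuous. So (7) and Lemma 14 give error $O((\log n/n)^{\beta/(2\beta+2)})$ there.

On the cube, write $f=\sum_j\theta_je_j$, and put $\hat\theta_j=\frac1n\sum_iy_ie_j(x_i)$. This estimate is unbiased with variance $O(1/n)$. The sum $\sum_{j\le J}\hat\theta_je_j$ has expected uniform error on the cube at most
$$\frac C{\sqrt n}\sum_{j\le J}j^{-a}+\Big(\sum_{j>J}j^{-2a-1-\beta}\Big)^{1/2}\lesssim\frac{J^{1-a}}{\sqrt n}+J^{-a-\beta/2}.$$
For $J\asymp n^{1/(2+\beta)}$, this is $O(n^{-\beta/(2\beta+2)})$.

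**Kernel-linear estimators.** Let $\hat f=\sum_iy_ig_i$ have error $r<\infty$. Taking $f=0$ and using Jensen's inequality shows that $\mathbb E\|g_i\|_\infty<\infty$. This justifies the exchanges of integrals below.

Choosing signs on the cube shows that for every $g\in\mathcal H$,
$$\|g\|_\infty\ge m^{-a}\sum_{j\le m}|\langle g,e_j\rangle_\rho|.$$
By continuity, this also holds on the uniform closure of $\mathcal H$.

Put $s_j=(\sum_i\langle g_i,e_j\rangle_\rho^2)^{1/2}$. Under $f=0$ and given the inputs, $\langle\hat f,e_j\rangle_\rho$ has law $\mathcal N(0,\sigma^2s_j^2)$. Hence
$$\sum_{j\le m}\mathbb Es_j\le\sqrt{\pi/2}\;rm^a/\sigma.\tag{10}$$

For $x\in\mathcal X$, let $f_x=\sum_{j\le m}e_j(x)e_j$. Then $\|f_x\|_{\mathcal H}\le2m^{1+\beta/2}$. By linearity and Jensen's inequality,
$$\Big|\mathbb E\sum_if_x(x_i)g_i(x)-f_x(x)\Big|\le2rm^{1+\beta/2}.$$
Integrate over $x\sim\rho$, and note that $\int f_x(x)\,d\rho=m$. Cauchy–Schwarz and (10) give
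$$m-2rm^{1+\beta/2}\le\sum_{j\le m}\mathbb E\sum_ie_j(x_i)\langle g_i,e_j\rangle_\rho\le2\sqrt n\sum_{j\le m}\mathbb Es_j\lesssim r\sqrt n\,m^a.$$

Choose $m\asymp n^{1/(2+\beta-2a)}$, so that $\sqrt n\,m^a\asymp m^{1+\beta/2}$. Then $r\gtrsim m^{-\beta/2}$. Since $2+\beta-2a=\beta+1+1/(\beta+1)$, this is the stated bound. ∎
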